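# Sharp Limits on the Gaussianization of Time-Reversed Autoregressive Residuals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fitting a causal autoregression backwards in time produces residuals that are more Gaussian than the noise. For AR(1) processes, the effect on high-order cumulants is strongest at the golden ratio conjugate. We determine how strong it can be for AR(p) processes. The smallest factor by which time reversal can multiply a cumulant of even order $n\ge4$ is asymptotic to $(n/(2n-2))^{n/2}p^{1-n/2}$, which is $4/(9p)$ for the kurtosis. Any fixed set of odd cumulants of order at least three can be cancelled at the same time. We deduce exact asymptotics for the least Maximum Mean Discrepancy and the least relative entropy between the reversed residuals and a Gaussian. The results follow from a description of all asymptotic monotone envelopes of the Taylor coefficients of real Blaschke products.

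## 1 Introduction

The direction of a linear time series can be inferred by comparing how Gaussian its forward and backward residuals are [Hernández-Lobato *et al.*, 2011]. For an AR(1) process with coefficient $\phi$, that work computes the factor $c_n(\phi)$ by which time reversal multiplies the $n$-th cumulant of the noise. It also observes that, for large $n$, the factor is smallest near $|\phi|=(\sqrt5-1)/2$.

We ask what replaces this optimum at higher orders: how Gaussian can time reversal make the residuals of an AR(p) process? Natural candidates, such as a golden-ratio root repeated $p$ times, do not even achieve the right order of magnitude.

We give a bound that holds for every causal AR(p) model and prove that it is asymptotically attained, with the exact constant. Under mild conditions on a standardized noise with fourth cumulant $\kappa_4\neq0$, the least absolute excess kurtosis of the reversed residuals is asymptotic to $4|\kappa_4|/(9p)$. Their least relative entropy to the Gaussian is asymptotic to $\kappa_4^2/(243p^2)$.

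The bound is elementary, and the work lies in attaining it. This requires a real filter whose gain is exactly one at every frequency and whose coefficients have prescribed sizes. We build such filters by adapting the recent construction of flat polynomials with coefficients $\pm1$ [OpenAI, 2026a; 2026b].

## 2 Reversed Residuals and All-Pass Filters

Let $\mathcal C_p$ be the set of $\phi\in\mathbb R^p$ for which

$$\phi(z)=1-\sum_{j=1}^p\phi_jz^j=\prod_{j=1}^p(1-\lambda_jz),\qquad |\lambda_j|<1 .$$

Consider the causal process $X_t=\sum_j\phi_jX_{t-j}+\epsilon_t$, where the noise is i.i.d. with mean zero and variance one. The autocovariance is symmetric, so the backward least-squares fit has the same coefficients. Its residuals are

$$\tilde\epsilon_t=X_t-\sum_{j=1}^p\phi_jX_{t+j}=\sum_{k\ge0}b_k\,\epsilon_{t+p-k},$$

where

$$B_\phi(z)=\sum_{k\ge0}b_kz^k=\frac{z^p\phi(1/z)}{\phi(z)}=\prod_{j=1}^p\frac{z-\lambda_j}{1-\lambda_jz}.$$

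This is an all-pass filter, or Blaschke product, of degree $p$. Every Blaschke product of degree $p$ with real coefficients equals $\pm B_\phi$ for some $\phi\in\mathcal C_p$. On the unit circle, $B_\phi$ has modulus one and winding number $p$. Parseval's identity and the argument principle therefore give

$$\sum_kb_k^2=1,\qquad\sum_kk\,b_k^2=p. \tag{1}$$

Whenever the $n$-th cumulant exists,

$$\kappa_n(\tilde\epsilon_t)=c_n(\phi)\,\kappa_n(\epsilon_t),\qquad c_n(\phi)=\sum_kb_k^n .$$

For even $n$, $c_n^{1/n}$ is the norm $\|b\|_n$, which tends to $\|b\|_\infty$ as $n\to\infty$. When $p=1$ we have $\|b\|_\infty=\max(|\phi|,1-\phi^2)$, whose minimum is $(\sqrt5-1)/2$. The order-$p$ counterpart of the golden ratio is thus $\inf_{\mathcal C_p}\|b\|_\infty$.

## 3 Main Result

Put $C_s=s/(2s-2)$ for $1<s<\infty$, and $C_\infty=1/2$.

**Theorem 3.1.** *For $2<s\le\infty$ and every $\phi\in\mathcal C_p$,*

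$$\|b\|_s\ \ge\ C_s^{1/2}\,\left(p+\tfrac12\right)^{1/s-1/2}. \tag{2}$$

*For $1<s<2$ the opposite inequality holds. For each such $s$, there are models $\phi^{(p)}\in\mathcal C_p$ for which the ratio of the two sides tends to one. In particular, for even $n\ge4$, as $p\to\infty$,*

$$\inf_{\mathcal C_p}c_n\sim m_n(p):=\Big(\frac n{2n-2}\Big)^{n/2}p^{1-n/2},\qquad\inf_{\mathcal C_p}\|b\|_\infty\sim\frac1{\sqrt{2p}} .$$

Sharpness follows from a more general fact: at large orders, (1) is the only restriction on a monotone envelope of the coefficients.

**Theorem 3.2.** *Let $w$ be a bounded nonincreasing probability density on $[0,\infty)$. There are models $\phi^{(p)}\in\mathcal C_p$ with*

$$p\,b_k^2\le w(k/p)+o(1)\quad\text{uniformly in }k\ge0 \tag{3}$$

*if and only if $\int xw(x)\,dx\le1$. For such models, the functions $f_p(x)=p\,b_{\lfloor px\rfloor}^2$ converge to $w$ in $L^1$. The models can be chosen so that, for each odd $n\ge3$, $c_n(\phi^{(p)})=0$ for all large $p$.*

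*Proof.* The models are constructed in Appendices A.1–A.4.

Conversely, assume (3). By (1), $f_p$ is a probability density with mean $1+1/(2p)$, so $\int_X^\infty f_p\le2/X$. For fixed $X$, (3) and bounded convergence give $\int_0^X(f_p-w)_+\to0$. Hence $\|f_p-w\|_1=2\int(f_p-w)_+\to0$. Fatou's lemma now gives $\int xw\le1$. □

*Proof of Theorem 3.1.* Let $s$ be finite, and write $\mu=s/2$, $C=C_s$ and $P=p+\frac12$. Define

$$w_s(x)=C\,\big(1-(1-C)x\big)_+^{1/(\mu-1)} .$$

Direct integration shows that $w_s$ is a bounded nonincreasing probability density with mean one and $\int w_s^\mu=C^\mu$. By (1), $f(x)=Pb_{\lfloor Px\rfloor}^2$ is also a probability density with mean one. Therefore

$$\int w_s^{\mu-1}f\ \ge\ C^{\mu-1}\int\big(1-(1-C)x\big)f(x)\,dx=C^\mu,$$

with equality when $\mu<1$, since then $C>1$.

For $\mu>1$, integrating the tangent inequality $f^\mu\ge w_s^\mu+\mu w_s^{\mu-1}(f-w_s)$ gives

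$$P^{\mu-1}\|b\|_s^s=\int f^\mu\ge C^\mu .$$

For $\mu<1$, the tangent inequality and its conclusion are reversed. Letting $s\to\infty$ gives the case $s=\infty$.

For sharpness, apply Theorem 3.2 to $w_s$ and note that $p^{\mu-1}\|b\|_s^s=\int f_p^\mu$. If $\mu>1$, this tends to $C^\mu$ because the $f_p$ are uniformly bounded and converge in $L^1$. If $\mu<1$, its lower limit is at least $C^\mu$ by Fatou's lemma. For $s=\infty$, use the uniform density on $[0,2]$. □

For the kurtosis, the optimal envelope is the triangle $w_4(x)=\frac23(1-x/3)_+$.

## 4 Gaussianity Measures

We now consider measures that depend on the whole distribution. Let $Z$ be standard Gaussian, and let $\psi$ and $\tilde\psi$ be the characteristic functions of $\epsilon_t$ and $\tilde\epsilon_t$. With a Gaussian kernel of width $\sigma$, the Maximum Mean Discrepancy [Gretton *et al.*, 2007] between $\tilde\epsilon_t$ and $Z$ is given by

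$$\mathrm{MMD}(\phi)^2=\int|\tilde\psi(u)-e^{-u^2/2}|^2\,d\Lambda(u),\qquad\Lambda=\mathcal N(0,\sigma^{-2}).$$

Let $\mathrm{KL}(\phi)$ be the relative entropy of $\tilde\epsilon_t$ with respect to $Z$. In this section, $n\ge4$ is the smallest even order above two at which the noise has a cumulant $\kappa_n\ne0$. We assume that this order exists and that $\mathbf E|\epsilon_t|^n<\infty$. The noise need not be symmetric.

**Theorem 4.1.** *As $p\to\infty$,*

$$\inf_{\mathcal C_p}\mathrm{MMD}\sim\frac{|\kappa_n|}{n!}\left(\frac{\sigma\,(2n-1)!!}{(2+\sigma^2)^{n+1/2}}\right)^{1/2}m_n(p).$$

*If the noise also has a bounded density and moments of all orders, then*

$$\inf_{\mathcal C_p}\mathrm{KL}\sim\frac{\kappa_n^2}{2\,n!}\,m_n(p)^2 .$$

*One sequence of models, depending only on $n$, attains these asymptotic values for all such noise distributions and all $\sigma$.*

*Proof.* We treat MMD here and relative entropy in Appendix A.5. Write $\beta=\|b\|_\infty$, so that $\beta^n\le c_n\le\beta^{n-2}$.

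Consider any sequence of models for which $\tilde\epsilon_t$ converges in law to $Z$. This holds whenever either measure tends to zero. Then $\beta\to0$. Otherwise, along a subsequence, one coefficient converges to some $a\neq0$ and the sum of the other terms converges in law. Then $a\epsilon_t$ is an independent summand of a Gaussian variable, which contradicts Cramér's decomposition theorem.

Expanding the logarithms in $\tilde\psi(u)=\prod_k\psi(b_ku)$ gives, for fixed $u$,

$$\tilde\psi(u)=\exp\Big\{-\frac{u^2}2+c_n\Big(\frac{\kappa_n(iu)^n}{n!}+o(1)\Big)+i\vartheta(u)\Big\}, \tag{4}$$

where $\vartheta(u)$ is real, collects the odd cumulants of order below $n$, and tends to zero. Taking moduli and applying Fatou's lemma,

$$\liminf\frac{\mathrm{MMD}^2}{c_n^2}\ge\frac{\kappa_n^2}{n!^2}\int u^{2n}e^{-u^2}d\Lambda(u)=\frac{\kappa_n^2}{n!^2}\,\frac{\sigma(2n-1)!!}{(2+\sigma^2)^{n+1/2}}. \tag{5}$$

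Together with Theorem 3.1, this proves the lower bound.

For the upper bound, take the models of Theorem 3.2 with $w=w_n$ and vanishing odd factors. Then $c_n\sim m_n(p)$, and $\vartheta=0$ for large $p$. For a small fixed $\eta$ and $\beta|u|\le\eta$, the quantity $R=\log\tilde\psi(u)+u^2/2$ satisfies $|R|=O(c_nu^n)$ and $|R|\le u^2/2$. Hence $|\tilde\psi(u)-e^{-u^2/2}|\le|R|=O(c_nu^n)$. For $\beta|u|>\eta$, the difference is at most $2\le2\eta^{-n}c_nu^n$. By dominated convergence, $\mathrm{MMD}^2/c_n^2$ tends to the right side of (5). □

## 5 Related Work

The principle that filtering i.i.d. noise moves it towards the Gaussian underlies minimum entropy deconvolution [Donoho, 1981]. The link between noncausal fits and all-pass filters is also standard [Breidt *et al.*, 2001]. Rules for the direction of time based on independence and on Gaussianity appear in [Peters *et al.*, 2009] and [Hernández-Lobato *et al.*, 2011], respectively. We know of no earlier optimization of the Gaussianization effect over AR(p) models.

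The convexity step behind (2) is a classical inequality of Carlson–Levin type [Larsson *et al.*, 2006]. For powers of one Blaschke factor, the orders of all the norms $\|b\|_s$ are found in [Szehr and Zarouf, 2017]. The largest coefficient of powers of a fixed Blaschke product is studied in [Borichev *et al.*, 2024].

The closest sharp constant that we know comes from work on Schäffer's matrix inequality [Houache *et al.*, 2026]. There, a Blaschke product of degree $p$ is multiplied by an auxiliary function so that all coefficients are at most $(1+\eta)/\sqrt{ep}$. No auxiliary factor is available in our problem, the coefficients must be real, and the constant is different.

Our construction takes the following ideas from [OpenAI, 2026a; 2026b]:

- the recursion (7) below;
- matching Fourier coefficients to arc lengths through quadratic phases;
- packing the arcs by a hypergraph matching;
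- steepening the phase at the ends of each arc.

Their theorems do not give ours directly. The inner factor of a normalized ultraflat polynomial is within $o(1)$ of it in $L^2$, which does not control the largest coefficient at scale $p^{-1/2}$. We use Gauss sums to make the modulus exactly one, and then pass to a Blaschke product of controlled degree with an error of $O(p^{-3/5})$ in every coefficient. We also allow general envelopes and cancel the odd cumulants.

## 6 Examples

**Order one.** Here $c_4=(1-3\phi^2+4\phi^4)/(1+\phi^2)$, with minimum $8\sqrt2-11\approx0.314$. The bound (2) gives $8/27\approx0.296$. For $s=\infty$, the optimum is $0.618$ and the bound is $0.577$.

**A repeated root.** For $\phi(z)=(1-\lambda z)^p$ with fixed $0<\lambda<1$, one has $c_4\asymp(\log p)/p$ and $\|b\|_\infty\asymp p^{-1/3}$ [Szehr and Zarouf, 2017]. Both exceed the optimum by an unbounded factor.

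**Stable noise.** Define $\tilde\epsilon_t$ by the same formula when the noise is symmetric $s$-stable, with $1<s<2$. Then $\tilde\epsilon_t$ has the law of $\|b\|_s\,\epsilon_t$. Reversal changes only the scale, and Theorem 3.1 gives the largest possible inflation.

**The uniform envelope.** If $\|b\|_\infty\sim(2p)^{-1/2}$, then (1) forces $f_p$ to converge in $L^1$ to the uniform density on $[0,2]$. The polynomial $(2p)^{-1/2}\sum_{k<2p}\pm z^k$, with the signs of the $b_k$, is then within $o(1)$ of $B_\phi$ in $L^2$. Any proof of Theorem 3.1 must therefore produce $\pm1$ polynomials whose normalized modulus tends to one in mean square.

## 7 Concluding Remarks

Time reversal of an AR(p) process can divide the excess kurtosis by at most $\frac94(p+\frac12)$, and this limit is asymptotically attained. When $\kappa_4\ne0$, the same models asymptotically minimize the MMD and, for regular noise, the relative entropy. These statements concern the population residuals. The construction gives no useful rate of convergence, and we have not determined the exact optimum for any fixed $p\ge2$.

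## A Derivations

Write $\mathbb T=\mathbb R/\mathbb Z$ and $e(x)=\exp(2\pi ix)$. We divide the frequency circle into arcs and group the arcs into blocks. Each block will produce the coefficients $b_k$ in one range of lags.

We use stationary phase and van der Corput's first and second derivative tests for integrals [Stein, 1993, Ch. VIII]. We also use two further results.

**Exponential sums** [Graham and Kolesnik, 1991, Thm. 2.2]. If $|h''|\asymp1/N$ on an interval of length $O(N)$, then the sum of $e(h(k))$ over that interval is $O(\sqrt N)$.

**Matchings** [Kahn, 1996]. For every $r$ and $\eta>0$ there is $\zeta>0$ with the following property. Suppose the edges of an $r$-uniform hypergraph carry nonnegative weights, with total at most $1$ at each vertex and at most $\zeta$ at each pair of distinct vertices. Then there is a set of disjoint edges whose size is at least $1-\eta$ times the total weight.

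### A.1 Blocks

A *block* consists of:

- a polynomial $F(y)=2\,\mathrm{Re}\sum_{j=1}^rf_je(a_j\cdot y)$ on $\mathbb T^m$, with distinct $a_j\in\mathbb Z^m$;
- a vector $v\in\mathbb Q^m$ with $\ell_j:=a_j\cdot v>0$;
- a periodic sequence $g:\mathbb Z\to\mathbb T^m$.

We require that, for finite sets $\Gamma_j\subset\mathbb Q/\mathbb Z$,

$$e(a_j\cdot g(k))=\sum_{\gamma\in\Gamma_j}g_{j\gamma}\,e(\gamma k),\qquad|f_jg_{j\gamma}|^2=\ell_j . \tag{6}$$

The *arcs* of the block are $\pm[\gamma,\gamma+\ell_j]$ for $1\le j\le r$ and $\gamma\in\Gamma_j$. Since $\sum_\gamma|g_{j\gamma}|^2=1$, their total length equals the *energy* $E=\int F^2$. The *peak factor* of the block is $\|F\|_\infty^2/E$.

**Lemma A.1.** *Let $\eta,\delta>0$. There are finite families of blocks, with a common and arbitrarily small energy $E_0$, such that:*

1. *each peak factor is at most $1+\eta$;*
2. *for odd $n$, every frequency $a$ of $F^n$ satisfies $a\cdot v\ne0$;*
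3. *all the arcs have disjoint interiors, avoid $0$, and have total length greater than $1-\delta$.*

*Proof.* **The polynomial.** Set $P_0=0$ and

$$P_j=P_{j-1}+\tfrac12(1-P_{j-1}^2)\cos2\pi y_j . \tag{7}$$

Then $|P_j|\le1$. The numbers $s_j=\int P_j^2$ satisfy $s_j\ge s_{j-1}+\frac18(1-s_{j-1})^2$, so $s_j\to1$. Fix $m\ge2$ with $(1+\eta)s_m>1$.

By induction, every frequency of $P_m$ has an odd coordinate sum and last nonzero coordinate $\pm1$. Write $P_m=2\,\mathrm{Re}\sum_{j=1}^rf_j^0e(a_j\cdot y)$, where the $f_j^0$ are real and nonzero and each $a_j$ has last nonzero coordinate $1$. Any two of the $a_j$ are linearly independent.

Take $v_0=(1,D,\dots,D^{m-1})$ with $D$ large and odd. Then the $\nu_j=a_j\cdot v_0$ are positive odd integers. Property 2 follows for any $F$ with these frequencies and any positive multiple $v$ of $v_0$.

**Condition (6).** For $1\le i\le r$, choose $v_i\in\mathbb Z^m$ such that $a_j\cdot v_i=0$ exactly when $j=i$. As $T\to\infty$, the prime number theorem gives distinct primes $q_j\sim T\nu_j/|f_j^0|^2$. Put $Q=\prod q_j$, and let $G_j\subset\mathbb T$ be the subgroup of order $Q/q_j$. For a positive integer $M$ and $\alpha\in\mathbb Q^m$, define

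$$f_j=\mathrm{sgn}(f_j^0)\sqrt{\nu_j|G_j|/M},\qquad v=\frac{v_0}M,\qquad g(k)=k\alpha+k^2\sum_{i=1}^r\frac{v_i}{q_i}.$$

Up to a common scalar, $(f_j)$ tends to $(f_j^0)$ as $T\to\infty$. Fix $T$ so large that property 1 holds and that $q_i\nmid2a_j\cdot v_i$ for $i\ne j$.

For $i\ne j$, the sequence $e(k^2a_j\cdot v_i/q_i)$ has $q_i$ Fourier coefficients, which are normalized Gauss sums of modulus $q_i^{-1/2}$. For $i=j$ it is constant. By the Chinese remainder theorem, (6) holds with $\Gamma_j=a_j\cdot\alpha+G_j$. Each $\alpha$ thus gives a block of energy $E_0=2\sum_j\nu_j|G_j|/M$.

**Packing.** Let $L=\prod\nu_j$ and $M=LQR$, where $R$ is a prime tending to infinity. Then $E_0\asymp1/R$. The numbers $\rho_j=2\nu_j|G_j|/(ME_0)$ sum to one and do not depend on $R$. Put $\Pi=\prod\rho_j$.

Divide $\mathbb T$ into *cells* $[c,c+1]/(QR)$. The *class* of a cell is the set $\{c,-1-c\}$ modulo $R$. It is invariant under reflection and under translation by $1/Q$. One class consists of a single residue, and we leave it unlabelled. Give each other class an independent random label, equal to $j$ with probability $\rho_j$.

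Divide each cell into *$j$-slots* of length $\nu_j/M$. A *vertex of type $j$* is an orbit of $j$-slots under reflection and translation by $G_j$. It lies in one class and, if that class is labelled, it contains $2|G_j|$ slots.

Independently of the labels, draw

$$\alpha=\frac{\alpha'}{QR}+\frac{h\,v_0}M,$$

with $\alpha'$ uniform on $\{0,\dots,QR-1\}^m$ and $h$ independent and uniform on $\{0,\dots,L-1\}$. Then $a_j\cdot\alpha=(La_j\cdot\alpha'+h\nu_j)/M$ is the left end of a uniformly distributed $j$-slot. Let $V_j$ be its orbit. The arcs of the block of $\alpha$ are exactly the slots in $V_1,\dots,V_r$.

For large $R$ and $i\ne j$, the vectors $a_i$ and $a_j$ are independent modulo $R$. Conditioning on $h$, on $\alpha'$ modulo $Q$ and on $a_j\cdot\alpha'$ modulo $R$ shows that

$$\mathbf P(V_i\text{ lies in a given class}\mid V_j)\le2/R . \tag{8}$$

Call $\alpha$ *good* if the class of $V_j$ has label $j$ for every $j$. Given the labels, form the hypergraph whose edges are the sets $\{V_1,\dots,V_r\}$ arising from good $\alpha$. Weight each edge by its probability divided by $\Pi E_0$.

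A vertex $x$ of type $j$ in a labelled class has $\mathbf P(V_j=x)=\rho_jE_0$. The total weight at $x$ is therefore

$$\Delta(x)=\frac{\rho_j}\Pi\,\mathbf P(\alpha\text{ good}\mid V_j=x,\ \text{labels}).$$

By (8), the total weight at any pair of vertices is $O(1/R)$.

Now average over the labels as well. By (8), the classes of $V_1,\dots,V_r$ are distinct and labelled except with probability $O(1/R)$. Hence $\mathbf P(\alpha\text{ good})=\Pi+O(1/R)$, and the expected total weight is $(1+O(1/R))/E_0$. Similarly, two copies of $\alpha$ that are conditionally independent given a common $V_j$ involve $2r-1$ distinct labelled classes, except with probability $O(1/R)$. Both are good with probability $\Pi^2/\rho_j+O(1/R)$.

Let $\chi_j$ indicate that the class of $V_j$ has label $j$, and note that $\Delta(V_j)\chi_j=\Delta(V_j)$. By the preceding paragraph, each of $\mathbf E\Delta(V_j)^2$, $\mathbf E\Delta(V_j)\chi_j$ and $\mathbf E\chi_j$ equals $\rho_j+O(1/R)$. Thus $\mathbf E(\Delta(V_j)-\chi_j)^2=O(1/R)$, and

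$$\mathbf E\sum_x(\Delta(x)-1)_+\le\sum_j\frac{\mathbf E|\Delta(V_j)-\chi_j|}{\rho_jE_0}=\frac{O(R^{-1/2})}{E_0}.$$

Reducing weights until every vertex has total at most one costs at most $\sum_x(\Delta(x)-1)_+$. For some labelling, a total weight of at least $(1-o(1))/E_0$ remains. Kahn's theorem then gives at least $(1-o(1))/E_0$ disjoint edges.

Choose one $\alpha$ for each of these edges. Slots of the same type belong to distinct orbits, and slots of different types lie in differently labelled cells. The arcs therefore have disjoint interiors and total length $1-o(1)$. At most one block has an arc containing $0$, and we discard it. □

### A.2 The Coefficients of One Block

Fix a block and a smooth function $\tau:[0,1]\to(0,\infty)$ with $\tau'>0$. Let $\Phi'=\tau$, and let $N$ be a large real number. On the arcs of the block, define

$$U(\gamma+\ell_ju)=\overline{\omega_{j\gamma}}\;e(N\ell_j\Phi(u)),\qquad U(-\xi)=\overline{U(\xi)}, \tag{9}$$

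where $\omega_{j\gamma}=e(1/8)f_jg_{j\gamma}/\sqrt{\ell_j}$. By (6), $|U|=1$. These arcs contribute to the Fourier coefficient $\widehat U(k)$ the amount

$$x_k=2\,\mathrm{Re}\sum_jf_j\,e(a_j\cdot g(k))\,e(1/8)\sqrt{\ell_j}\;K(N\ell_j,k/N),$$

where $K(\lambda,t)=\int_0^1e(\lambda(tu-\Phi(u)))\,du$.

**Lemma A.2.** *Given $\eta>0$ and a bounded open interval $I\subset(0,\infty)$, one can choose $\tau:[0,1]\to I$ so that, as $N\to\infty$:*

1. *$x_k=O(1/N)$ uniformly for $k/N\notin I$;*
2. *$Nx_k^2\le(1+\eta)\|F\|_\infty^2/|I|+o(1)$ uniformly in $k$;*
3. *if $n\ge3$ and every nonzero frequency $a$ of $F^n$ has $a\cdot v\ne0$, then*

$$N^{n/2-1}\sum_{k/N\in I}x_k^n\ \longrightarrow\ \int_0^1\tau'(u)^{1-n/2}\,du\int_{\mathbb T^m}F^n .$$

*The choice of $\tau$ is independent of the phases of the $f_j$, and the estimates are uniform in those phases.*

*Proof.* Given a large number $A$, choose a small $\zeta>0$ and a function $\tau$ with values in $I$ such that $\tau'\ge|I|/(1+\eta)$ everywhere and $\tau'\ge A$ on $[0,2\zeta]\cup[1-2\zeta,1]$.

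The first derivative test gives $K(\lambda,t)=O(1/\lambda)$ when $t$ stays away from $\tau([0,1])$. This proves 1.

For $t\in\tau([0,1])$, put $u_t=\tau^{-1}(t)$ and $S(t)=tu_t-\Phi(u_t)$. Then $S''(t)=1/\tau'(u_t)$. Stationary phase gives

$$\sqrt\lambda\,K(\lambda,t)=\sqrt{S''(t)}\;e(\lambda S(t)-1/8)+o(1),$$

uniformly on compact subsets of $(\tau(0),\tau(1))$. On such subsets, with $t=k/N$,

$$\sqrt N\,x_k=\sqrt{S''(t)}\;F\big(g(k)+NS(t)v\big)+o(1). \tag{10}$$

This proves 2 for $\tau(\zeta)\le t\le\tau(1-\zeta)$.

For $t<\tau(\zeta)$, apply the second derivative test on $[0,2\zeta]$ and the first derivative test on $[2\zeta,1]$. This gives $\sqrt N|x_k|\le C_0A^{-1/2}\sum|f_j|+o(1)$, with $C_0$ absolute. The case $t>\tau(1-\zeta)$ is symmetric. Choose $A$ so that $C_0A^{-1/2}\sum|f_j|\le(E/|I|)^{1/2}$. Since $E\le\|F\|_\infty^2$, this completes 2.

For 3, the indices with $t$ within $\zeta'$ of $\tau(0)$ or $\tau(1)$ contribute $O(\zeta')+o(1)$ by 2. Those farther outside $\tau([0,1])$ contribute $o(1)$. For the others, use (10) and expand $F^n$ in its frequencies.

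The zero frequency gives a Riemann sum for $\int(S'')^{n/2}\,dt\int F^n$. For a nonzero frequency $a$, split the sum into residue classes on which $g$ is constant. The phase $N(a\cdot v)S(k/N)$ has second derivative of exact order $1/N$. The exponential sum estimate and partial summation bound its normalized contribution by $O(N^{-1/2})$. Finally, let $\zeta'\to0$ and substitute $t=\tau(u)$. □

### A.3 From Phases to Blaschke Products

**Lemma A.3.** *Fix a symmetric partition of $\mathbb T$ into finitely many arcs. Suppose that $U(-\xi)=\overline{U(\xi)}$ almost everywhere and that, on each arc, $U=e(N\Psi+\vartheta)$. Here $\Psi$ is fixed and smooth on the closed arc, $\Psi'>0$, and $\vartheta$ is a real constant. For large $N$ there is a Blaschke product $B$ with real coefficients and degree*

$$d=N\int_{\mathbb T}\Psi'+O(1)$$

*such that $\int_{\mathbb T}|B(e(\xi))-U(\xi)|\,d\xi=O(N^{-3/5})$.*

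*If the constants $\vartheta$ depend continuously on a parameter in a compact set, the estimates are uniform. Moreover, $d$ can be taken independent of the parameter, and $B$ continuous in it with values in $L^2$.*

*Proof.* Add integers successively to the phases on the arcs in $(0,1/2)$, so that the value at $0$ and all jumps are $O(1)$. Call the result $\Theta$, and choose an integer $d=2\Theta(\frac12-)+O(1)$. All these integers can be chosen independently of the parameter.

Extend $\Theta$ to an odd function with $\Theta(\xi+1)=\Theta(\xi)+d$. Then $U=e(\Theta)$, all jumps of $\Theta$ are $O(1)$, and $d$ has the stated size.

Let $\tilde\Theta$ be the convolution of $\Theta$ with a smooth, even, compactly supported probability density rescaled to width $\rho=N^{-4/5}$. Put $V=e(\tilde\Theta)$. Outside a set of measure $O(\rho)$ we have $\tilde\Theta-\Theta=O(N\rho^2)$. Hence $\|V-U\|_1=O(N^{-3/5})$.

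The jumps contribute only $O(1/\rho)=o(N)$ to $\tilde\Theta'$. Thus $\tilde\Theta'\ge cN$ for some $c>0$, and $\tilde\Theta^{(j+1)}=O(N\rho^{-j})$. For $k<0$, fifteen integrations by parts give

$$\widehat V(k)=O\big((\rho(N+|k|))^{-15}\big),\qquad\text{so}\qquad\sum_{k<0}|\widehat V(k)|=O(N^{-2}).$$

The function $W(z)=\sum_{k\ge0}\widehat V(k)z^k$ has real coefficients and is within $O(N^{-2})$ of $V$ on the circle. It therefore has winding number $d$, and $d$ zeros in the disc. Factor $W=B\exp H$, where $B$ is a real Blaschke product of degree $d$, with its sign chosen so that $H(0)$ is real.

On the circle, $\mathrm{Re}\,H=\log|W|=O(N^{-2})$. Harmonic conjugation is a contraction on $L^2$, so $\|H\|_2=O(N^{-2})$. It follows that $\|B-V\|_2=O(N^{-2})$.

For fixed $N$, the function $V$ depends continuously on the parameter in $C^2$. Hence $W$ does so in the uniform norm, and $H$ and $B$ do so in $L^2$. □

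### A.4 Construction for Theorem 3.2

Assume $\int xw\le1$. Fix $0<\eta<1$ and an integer $J\ge1$. For all large $p$, we construct a model with

$$p\,b_k^2\le w(k/p)+C_w\eta\quad(k\ge0),\qquad c_3=c_5=\dots=c_{2J+1}=0, \tag{11}$$

where $C_w$ depends only on $\sup w$. Letting $\eta\to0$ and $J\to\infty$ slowly with $p$ then proves the theorem.

**Main blocks.** Since $w$ has finite mean, there is $X\ge1$ with $\int_X^\infty w<\delta:=\eta/X$. Choose a step function $0\le w_0\le w$, supported on $[0,X]$, with $\int w_0>1-\delta$.

Apply Lemma A.1 with $E_0$ small. Inside the steps of $w_0$ we can then find more than $(1-\delta)/E_0$ disjoint open intervals $I$, each with $\int_Iw_0=E_0$ and $|I|\le\eta$. Assign blocks to distinct intervals, discarding any surplus. The assigned blocks have total energy greater than $1-\delta$, and each satisfies

$$\|F\|_\infty^2/|I|\le(1+\eta)\,w(x)\qquad(x\in I).$$

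**Tuning blocks.** A neighbourhood of frequency $0$ is still uncovered. For $i=1,\dots,J$, take the one-dimensional block with $v=\ell$, $g(k)=\gamma_ik$ and

$$F_i(y)=2\sqrt\ell\cos2\pi y+2\sqrt{2i\ell}\,\cos2\pi(2iy+\theta_i),\qquad\theta_i\in[0,1].$$

Choose small positive rationals $\gamma_i$ such that the $2J$ numbers $\gamma_i$ and $2i\gamma_i$ are distinct. For small rational $\ell$, the arcs of these blocks are disjoint and lie in the uncovered neighbourhood. Their peak factors are at most $4$.

**Filling blocks.** The rest of $[0,1/2]$ consists of finitely many intervals $[\gamma,\gamma+\ell']$ with rational ends. Cover each one and its reflection by the block with $F=2\sqrt{\ell'}\cos2\pi y$, $v=\ell'$ and $g(k)=\gamma k$. Its peak factor is $2$.

The tuning and filling blocks have total energy less than $\delta$. Assign them disjoint intervals $I\subset(X,X+1)$ of length $E/\delta$, so that $\|F\|_\infty^2/|I|\le4\delta\le4\eta$.

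**The degree.** Choose $\tau$ for each block by Lemma A.2. Formula (9) now defines $U$ on the whole circle. Lemma A.3, with parameter $\theta=(\theta_1,\dots,\theta_J)$, gives a real Blaschke product of degree

$$d=N\sum_{\text{blocks}}E\int_0^1\tau+O(1)\le N\Big(\int xw+\eta+\delta(X+1)\Big)+O(1)\le(1+3\eta)N+O(1).$$

Take $N=p/(1+4\eta)$, so that $d\le p$ for large $p$. Multiply the product by $((\lambda-z)/(1-\lambda z))^{p-d}$, with $\lambda<1$ so close to $1$ that this factor is within $1/N$ of $1$ in $L^1$. We obtain a real Blaschke product of degree $p$ whose coefficients satisfy

$$b_k=\widehat U(k)+O(N^{-3/5})$$

uniformly in $k$ and $\theta$. It equals $\pm B_\phi$ for some $\phi\in\mathcal C_p$, and the sign does not affect (11).

**The envelope.** By part 1 of Lemma A.2, $b_k=x_k+O(N^{-3/5})$ when $k/N$ lies in the interval of a block, where $x_k$ is the contribution of that block. For all other $k$, $b_k=O(N^{-3/5})$. Part 2 gives

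$$Nb_k^2\le(1+\eta)^2w(k/N)+8\eta+o(1).$$

Since $w(k/N)\le w(k/p)$, the first assertion of (11) holds for every $\theta$.

**The odd cumulants.** Define the continuous map

$$Y_N(\theta)=\Big(N^{n/2-1}\sum_kb_k^n\Big)_{n=3,5,\dots,2J+1}.$$

The indices outside all the intervals contribute $o(1)$, because $\sum b_k^2=1$ and $|b_k|^{n-2}=o(N^{1-n/2})$ there. For the remaining $O(N)$ indices, replacing $b_k$ by $x_k$ also costs $o(1)$.

By part 3 of Lemma A.2, the main and filling blocks contribute zero in the limit. Hence $Y_N\to Y$ uniformly, where the component of $Y$ of order $n$ is a linear combination of the moments $\int F_i^n$ with fixed positive coefficients.

A constant term in $F_i^n$ requires integers $h_1,h_2$ with

$$h_1+2ih_2=0,\qquad|h_1|+|h_2|\le n,\qquad h_1+h_2\equiv n\pmod2 .$$

For odd $n$, this forces $h_2$ to be odd and $(2i+1)|h_2|\le n$. Thus $\int F_i^n$ is a combination of the functions $\cos2\pi h_2\theta_i$ with $h_2$ odd. It is zero for $n<2i+1$, and it is a positive multiple of $\cos2\pi\theta_i$ for $n=2i+1$.

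It follows that $Y$ vanishes at $\theta^0=(\frac14,\dots,\frac14)$, where its Jacobian $Y'(\theta^0)$ is triangular and invertible. For large $N$, the map $\theta\mapsto\theta-Y'(\theta^0)^{-1}Y_N(\theta)$ sends a small fixed closed ball about $\theta^0$ into itself. Brouwer's theorem gives a fixed point, at which $Y_N=0$. This proves (11). □

### A.5 Relative Entropy

Let $H_j$ be the monic Hermite polynomials and put $h=\kappa_nH_n/n!$. Then

$$\mathbf Eh(Z)^2=\frac{\kappa_n^2}{n!},\qquad\mathbf E[h(Z)e^{iuZ}]=\frac{\kappa_n(iu)^n}{n!}e^{-u^2/2}.$$

**Lower bound.** Consider models with $\mathrm{KL}\to0$, so that (4) holds. By Theorem 3.1, it suffices to prove $\liminf\mathrm{KL}/c_n^2\ge\frac12\mathbf Eh(Z)^2$. Passing to a subsequence, we may assume $\mathrm{KL}=O(c_n^2)$. Pinsker's inequality then gives $\vartheta(u)=O(c_n)$ in (4).

Let $f$ be a finite real combination of functions $\cos ux$, constants included, with $\mathbf Ef(Z)=0$. Taking real parts in (4) gives $\mathbf Ef(\tilde\epsilon_t)=c_n(\mathbf E[f(Z)h(Z)]+o(1))$. By the variational inequality for relative entropy,

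$$\mathrm{KL}\ge c_n\mathbf Ef(\tilde\epsilon_t)-\log\mathbf Ee^{c_nf(Z)}=c_n^2\Big(\mathbf E[f(Z)h(Z)]-\tfrac12\mathbf Ef(Z)^2+o(1)\Big).$$

By uniqueness of Fourier transforms, such $f$ are dense among the even, mean-zero functions in Gaussian $L^2$. Letting $f$ approach $h$ proves the bound.

**Upper bound.** We use a standard Edgeworth argument; compare [Bobkov *et al.*, 2013] for equal weights. Take the models used for MMD in Section 4. They satisfy $\beta=O(p^{-1/2})$, $\kappa_jc_j=0$ for $3\le j<n$, and $|c_j|\le\beta^{j-n}c_n$ for $j>n$.

Let $\tilde f$ and $f_Z$ be the densities of $\tilde\epsilon_t$ and $Z$, and set $A=6n$. We claim that

$$\sup_x|\tilde f(x)-f_Z(x)(1+q_p(x))|=O(p^{-A}), \tag{12}$$

where the polynomials $q_p$ have bounded degree, $\mathbf Eq_p(Z)=0$, and $q_p/c_n\to h$ coefficientwise.

For $|u|\le\log p$, expand $\log\psi$ and then the exponential to a sufficiently high fixed order. This gives

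$$\tilde\psi(u)=e^{-u^2/2}(1+Q_p(iu))+O(p^{-A-1}),$$

where $Q_p$ is a real polynomial of bounded degree with $Q_p(0)=0$ and $Q_p(x)/c_n\to\kappa_nx^n/n!$. Define $q_p$ by replacing each $x^j$ in $Q_p$ by $H_j$.

For $\log p<|u|\le\eta/\beta$, with $\eta$ small and fixed, we have $|\tilde\psi(u)|\le e^{-u^2/4}$.

For larger $|u|$, the $L^1$ convergence in Theorem 3.2 gives at least $cp$ coefficients with $|b_k|\ge cp^{-1/2}$, for some $c>0$. Since the noise has a bounded density, $\psi\in L^2$, and $|\psi|$ is bounded away from $1$ outside each neighbourhood of $0$. Apply Cauchy–Schwarz to two of these factors $\psi(b_ku)$ and bound the others uniformly. This shows that $\int_{|u|>\eta/\beta}|\tilde\psi|$ is exponentially small in $p$. Fourier inversion proves (12).

Finally, write $\mathrm{KL}=\int f_Z\,\Xi(\tilde f/f_Z)$ with $\Xi(y)=y\log y-y+1$. On $|x|\le\sqrt{A\log p}$ we have $\tilde f/f_Z=1+q_p+O(p^{-A/2})$, and $q_p=o(1)$ uniformly. Since $\Xi(1+y)\sim y^2/2$, this region contributes

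$$\big(\tfrac12+o(1)\big)\,c_n^2\,\mathbf Eh(Z)^2 .$$

By (12), $\tilde f$ is uniformly bounded and gives mass $O(p^{-A/3})$ to the remaining region. There the integrand is $O((1+x^2)\tilde f+f_Z)$. The fourth moments of $\tilde\epsilon_t$ are bounded, so Cauchy–Schwarz bounds this contribution by $O(p^{-A/6})=o(c_n^2)$. Since $c_n\sim m_n(p)$, the proof of Theorem 4.1 is complete. □

## References

[Bobkov *et al.*, 2013] S. G. Bobkov, G. P. Chistyakov, and F. Götze. Rate of convergence and Edgeworth-type expansion in the entropic central limit theorem. *Annals of Probability*, 41, 2013.

[Borichev *et al.*, 2024] A. Borichev, K. Fouchet, and R. Zarouf. On the Fourier coefficients of powers of a finite Blaschke product. arXiv:2401.17520, 2024.

[Breidt *et al.*, 2001] F. J. Breidt, R. A. Davis, and A. A. Trindade. Least absolute deviation estimation for all-pass time series models. *Annals of Statistics*, 29, 2001.

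[Donoho, 1981] D. Donoho. On minimum entropy deconvolution. In *Applied Time Series Analysis II*. Academic Press, 1981.

[Graham and Kolesnik, 1991] S. W. Graham and G. Kolesnik. *Van der Corput's Method of Exponential Sums*. Cambridge University Press, 1991.

[Gretton *et al.*, 2007] A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Schölkopf, and A. J. Smola. A kernel method for the two-sample-problem. In *Advances in Neural Information Processing Systems 19*, 2007.

[Hernández-Lobato *et al.*, 2011] J. M. Hernández-Lobato, P. Morales-Mombiela, and A. Suárez. Gaussianity measures for detecting the direction of causal time series. In *Proceedings of IJCAI*, 2011.

[Houache *et al.*, 2026] S. Houache, O. Szehr, and R. Zarouf. Schäffer's matrix inequality: the exact asymptotic constant. arXiv:2608.20217, 2026.

[Kahn, 1996] J. Kahn. A linear programming perspective on the Frankl–Rödl–Pippenger theorem. *Random Structures & Algorithms*, 8:149–157, 1996.

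[Larsson *et al.*, 2006] L. Larsson, L. Maligranda, J. Pečarić, and L.-E. Persson. *Multiplicative Inequalities of Carlson Type and Interpolation*. World Scientific, 2006.

[OpenAI, 2026a] OpenAI. Asymptotically minimal maxima of real Littlewood polynomials. Preprint, github.com/openai/math, September 2026.

[OpenAI, 2026b] OpenAI. Ultraflat real Littlewood polynomials. Preprint, github.com/openai/math, October 2026.

[Peters *et al.*, 2009] J. Peters, D. Janzing, A. Gretton, and B. Schölkopf. Detecting the direction of causal time series. In *Proceedings of ICML*, pages 801–808, 2009.

[Stein, 1993] E. M. Stein. *Harmonic Analysis*. Princeton University Press, 1993.

[Szehr and Zarouf, 2017] O. Szehr and R. Zarouf. $l_p$-norms of Fourier coefficients of powers of a Blaschke factor. arXiv:1701.02358, 2017.
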